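\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\CH}{\mathrm{CH}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
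\title{Algebraic and Topological Bounds for Classifying\\ Polynomial Loop Invariants by Initial Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polynomial invariants of a loop depend on its initial values. For a loop in $n$ variables and an $m$-dimensional space $E$ of polynomials, an algorithm of Bayarmagnai, Mohammadi and Pr\'ebet divides the initial values into cases and gives, in each case, rational formulas for a basis of the invariants in $E$. Their bound on the number of cases is $\binom{m+N}{N}$, where $N$ is the length of a fixed-point computation. We study how far this bound can be lowered.

We show that $(m-1)n+2$ cases always suffice, independently of $N$ and of all degrees. Our main results are lower bounds that apply to every such classification, for inputs of unrestricted degree. With rational coefficients, $(m-1)(n-2\sqrt n)+2$ cases can be necessary. When $E$ consists of all polynomials up to a fixed positive degree, the worst case is $(1-o(1))mn$ as $n\to\infty$. If $E$ may have complex coefficients and $m\ge 2n-3$, the worst case is exactly $(m-1)n+2$. The bounds carry over to homogeneous linear systems with $n$ parameters and $m$ unknowns.
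\end{abstract}

\section{Introduction}

A polynomial invariant of a loop is a polynomial that vanishes at every state the loop visits. When the initial values are inputs of the program, there is usually no single list of invariants: special inputs satisfy additional relations, and formulas that work for most inputs degenerate at others. A complete answer is a case distinction. This paper is about the number of cases that it needs.

Let $\xb=(x_1,\dots,x_n)$, let $h$ and $F=(f_1,\dots,f_n)$ be polynomials in $\C[\xb]$, and let $\ab\in\C^n$. Following \cite{BMP}, we write $\mL(\ab,h,F)$ for the loop
\[
\boxed{\quad \xb\gets\ab;\qquad \textbf{while } h(\xb)\ne0\ \textbf{ do }\ \xb\gets F(\xb)\quad}
\]
and $\mL$ when $\ab$ is left unspecified. The visited states include the initial state and, if the loop stops, the final one. Let $E\subset\C[\xb]$ be a vector space with basis $\gb=(g_1,\dots,g_m)$, where $m\ge1$. The invariants that lie in $E$ form a subspace $I_{\mL(\ab,h,F),E}$.

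\begin{definition}\label{def:class}
A \emph{classification with $k$ cases} consists of constructible sets $S_1,\dots,S_k$ covering $\C^n$ and matrices $Z_1,\dots,Z_k$ of rational functions such that, for every $\ab\in S_i$, the matrix $Z_i$ is defined at $\ab$ and the list $\gb\cdot Z_i(\ab)$ is a basis of $I_{\mL(\ab,h,F),E}$. We denote the least possible $k$ by $\kappa(\mL,E)$.
\end{definition}

This is the output format of the algorithm \textsf{TruncatedClass} of Bayarmagnai, Mohammadi and Pr\'ebet. They prove that it returns at most $\binom{m+N}{N}$ cases \cite[Theorem~4.4]{BMP}. Here $N$ counts the iterations of their algorithm \textsf{InvariantSet}, for which they quote a bound of Ackermann type. The only evident lower bound on the worst case is $m+1$, one case for each possible dimension.

\medskip
\noindent\textbf{Related works.}
The computation of bounded-degree invariants of polynomial programs goes back to M\"uller-Olm and Seidl \cite{MS}. In \cite{BMP}, classification by initial value is reduced to a linear system with parameters, which is solved by Sit's algorithm \cite{Sit}. That algorithm uses one case for each square submatrix, whence the binomial coefficient. Corless, Giesbrecht, Rafiee Sevyeri and Saunders \cite{CGRS} survey parametric linear systems and solve them in polynomial time when there are at most three parameters. Other output formats group the parameters by rank. Generalized inverses give one formula per rank, using an auxiliary indeterminate, and describe the kernel by a spanning set \cite{DGL}. Gr\"obner covers \cite{MW} allow regular functions as coefficients, and one such function may itself need several formulas. We know of no earlier determination of the worst case in the format of Definition~\ref{def:class}, even up to a constant factor.

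Our proofs use several classical ideas. The upper bound is a variant of Kronecker's argument that $n+1$ generic combinations of equations define any subvariety of $\C^n$. Topological lower bounds on branching are due to Smale \cite{Smale}. Our rational examples build on the fact that unions of linear spaces can need many defining equations, see Lyubeznik \cite{Lyu}. That fact does not apply directly, because a case may be a proper subvariety and its formula may behave arbitrarily elsewhere. Our complex examples use zero-cycles as obstructions, as in the theory of projective modules \cite{Mur}, together with the theorem of Mumford \cite{Mum} in the form given by Bloch and Srinivas \cite{BS}.

\medskip
\noindent\textbf{Our contributions.}
We prove the following.

\begin{theorem}\label{thm:main}
Consider loops in $n\ge1$ variables and spaces $E$ of dimension $m\ge1$.
\begin{itemize}
\item[$(a)$] Every loop and every $E$ satisfy $\kappa(\mL,E)\le(m-1)n+2$.
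\item[$(b)$] For all $n\ge3$ and all $m$, some $\mL$ and $E$ with rational coefficients satisfy
\[\kappa(\mL,E)\ge(m-1)(n-2\sqrt n)+2.\]
\item[$(c)$] Fix $\delta\ge1$ and let $E=\C[\xb]_{\le\delta}$. The maximum of $\kappa(\mL,E)$ over loops with rational coefficients is $(1-o(1))mn$ as $n\to\infty$.
\item[$(d)$] If $m\ge2n-3$, some $\mL$ with rational coefficients and some $E$ with complex coefficients satisfy $\kappa(\mL,E)=(m-1)n+2$.
\end{itemize}
\end{theorem}

Part $(a)$ also holds for the branching loops of \cite[Section~4.3]{BMP}. The lower bounds use single-path loops, with input degrees that grow with $n$ and $m$. They hold whatever the degrees and the complex coefficients of the formulas $Z_i$, and whatever the sets $S_i$. For instance, the affine invariants of a loop can always be classified in $n^2+2$ cases, and no method can guarantee $0.99\,n^2$ for large $n$.

In Section~\ref{sec:upper}, we prove $(a)$ and give an algorithm. In Section~\ref{sec:rational}, we prove $(b)$ and $(c)$ by a topological argument. Section~\ref{sec:complex} proves $(d)$.

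\section{Classifications with few cases}\label{sec:upper}

\subsection{Reduction to linear systems}
We first recall the link with linear algebra. For rational data, the matrix below is computed by \textsf{ComputeMatrix} \cite[Theorem~4.2]{BMP}.

\begin{lemma}\label{lem:matrix}
There is a polynomial matrix $A$ with $m$ columns, defined over any field containing the coefficients of $h$, $F$ and $\gb$, such that
$I_{\mL(\ab,h,F),E}=\{\gb\cdot\bb\mid\bb\in\ker A(\ab)\}$ for all $\ab\in\C^n$.
\end{lemma}
\begin{proof}
The polynomial $\gb\cdot\bb$ is an invariant if and only if $\bb$ is annihilated by the values at $\ab$ of the rows
$\gb(F^j(\xb))\prod_{i<j}h(F^i(\xb))$, for $j\ge0$.
Finitely many of these rows generate the same submodule of $\C[\xb]^m$ as all of them. For a branching loop, take one row for each finite sequence of branches.
\end{proof}

We call a polynomial matrix $Z$ a \emph{formula}, and say that it is \emph{valid at $\ab$} if the columns of $Z(\ab)$ form a basis of $\ker A(\ab)$. The set where a formula is valid is constructible. Conversely, a matrix $Z_i$ in Definition~\ref{def:class} can be multiplied by the reduced denominators of its entries, which have no zero on $S_i$. Hence $\kappa(\mL,E)$ is the least number of formulas such that one of them is valid at each point. In particular, our lower bounds apply to parametric linear systems as well.

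Kernels of different dimensions need different formulas. The next example shows that one dimension can need more than one.

\begin{example}\label{ex:elliptic}
Let $E$ be spanned by $x_1,x_2$, and consider
\[
\textbf{while } x_3\ne0\ \textbf{ do }\ (x_1,x_2,x_3)\gets(x_2,\;x_1^2-1,\;x_3-1).
\]
From $(a_1,a_2,1)$ the loop makes one step, and the relevant rows are $(a_1,a_2)$ and $(a_2,a_1^2-1)$. Their kernel is a line at each point of the elliptic curve $a_2^2=a_1^3-a_1$. This line contains the vector $(a_2,-a_1)$, which vanishes only at the origin, to order one. If one formula $Z$ were valid on the whole curve, then $(a_2,-a_1)=qZ$ for a regular function $q$ with a single simple zero. Then $q$ would have a single simple pole, at infinity, which is impossible in genus one.
\end{example}

\subsection{Algorithm for computing a small classification}
Let $A$ be an $N\times m$ polynomial matrix and $1\le r\le m$. Given constant matrices $P$ and $Q$ of sizes $r\times N$ and $(m-r)\times m$, the procedure $\textsf{Case}(A,P,Q)$ forms
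\[
M=\begin{bmatrix}PA\\ Q\end{bmatrix}
\]
and returns the pair $(S,Z)$, where $Z$ consists of the last $m-r$ columns of the adjugate of $M$, and $S=\{AZ=0,\ \det M\ne0\}$.

\begin{algorithm}[H]
\caption{\textsf{FewCases}}\label{alg}
\begin{algorithmic}[1]
\Require An $N\times m$ polynomial matrix $A$ in $n$ variables.
\Ensure A list of at most $(m-1)n+2$ cases $(S,Z)$.
\State $\rho\gets$ the rank of $A$ over $\C(\xb)$;
\State $\mathcal C\gets\big((\{A=0\},\mathrm{Id}_m)\big)$;
\For{$r=1,\dots,\rho$}
\State $k_r\gets n$ if $r<\rho$, and $k_r\gets n+1$ if $r=\rho$;
\State choose $k_r$ pairs $(P,Q)$ of integer matrices and append each $\textsf{Case}(A,P,Q)$ to $\mathcal C$;
\EndFor
\State if $\rho=m$, merge the cases with $r=m$, whose bases are all empty;
\State \Return $\mathcal C$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let the entries of $A$ have degree at most $D$, where $D\ge1$. Algorithm~\ref{alg} returns at most $(m-1)n+2$ pairs $(S,Z)$, and each $Z$ is valid on its set $S$. These sets cover $\C^n$ whenever the chosen integers avoid a certain hypersurface of degree at most $m\,(m(D+1))^{2n+1}$.
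\end{theorem}
\begin{proof}
There are at most $\rho n+2$ pairs if $\rho<m$, and $(m-1)n+2$ pairs if $\rho=m$. If $\det M(\ab)\ne0$, the columns of $Z(\ab)$ form a basis of $\ker PA(\ab)$, which contains $\ker A(\ab)$. If also $A(\ab)Z(\ab)=0$, the two kernels are equal. So $Z$ is valid on $S$.

Fix $1\le r\le\rho$ and let $Y_r$ be the set where $A$ has rank $r$. Then $\dim Y_r<k_r$. A point $\ab\in Y_r$ with $\det M(\ab)\ne0$ satisfies $\ker PA(\ab)=\ker A(\ab)$, so it lies in $S$. Let $\Omega$ be the complex affine space of all $k_r$-tuples of pairs $(P,Q)$, and let $\Gamma\subset Y_r\times\Omega$ be the set where all $k_r$ determinants vanish. For fixed $\ab\in Y_r$, the determinant $\det M(\ab)$ is a nonzero polynomial in $(P,Q)$. The fibre of $\Gamma$ over $\ab$ therefore has codimension at least $k_r$ in $\Omega$, and $\dim\Gamma<\dim\Omega$. Every choice outside the projection of $\Gamma$ covers $Y_r$.

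We bound the degree by the B\'ezout inequalities of \cite{Hei,HS}. The locus of rank at most $r$ is defined in $\C^n$ by equations of degree at most $mD$, so its degree is at most $(mD)^n$. Each of the at most $n+1$ determinants has degree at most $m(D+1)$ in $(\xb,P,Q)$. The set $\Gamma$ is open in the resulting intersection, so its closure has degree at most $(m(D+1))^{2n+1}$. Its projection lies in a hypersurface of at most that degree. Taking the union over $r$ completes the proof.
\end{proof}

Integer points are Zariski dense, so Theorem~\ref{thm:main}$(a)$ follows. By the Schwartz--Zippel lemma, random integers with $O(n\log(m(D+1)))$ bits succeed with probability at least $1/2$.

\begin{remark}\label{rem:span}
The columns of $Z$ lie in $\ker A$ on all of $Y_r$, since $Z$ vanishes where $PA$ has rank less than $r$. Concatenating the formulas of each rank thus gives spanning sets with $m+1$ cases. The lower bounds below concern bases, which is what \textsf{TruncatedClass} and Sit's algorithm return.
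\end{remark}

\section{Lower bounds with rational coefficients}\label{sec:rational}
In this section, we construct a family of kernels of constant dimension that needs almost as many formulas as there are parameters. We then place such a family in each dimension.

\subsection{An obstruction from arrangements of subspaces}
We need two standard topological facts. The first is a homological form of a theorem of Hamm \cite{Hamm}, and the second is a form of Sperner's lemma. Homology has rational coefficients, and $\widetilde H_{-1}(C)=0$ means that $C$ is nonempty.

\begin{lemma}\label{lem:link}
Let $q_1,\dots,q_l$ be polynomials on $\C^d$ that vanish at $0$, and let $C$ be the set of their common zeros on the sphere $S_\varepsilon$ of radius $\varepsilon$ about $0$. For all sufficiently small $\varepsilon>0$, we have $\widetilde H_j(C)=0$ for $j\le d-l-2$.
\end{lemma}
\begin{proof}
This is clear if $l=0$. Otherwise, let $O$ be the open ball of radius $\varepsilon$ with $\V(q_1,\dots,q_l)$ removed. By the local conic structure of algebraic sets \cite[Section~9.3]{BCR}, $O$ is homotopy equivalent to $S_\varepsilon\setminus C$. It is covered by the $l$ open subsets of the ball on which $q_i\ne0$. All their intersections are Stein manifolds of dimension $d$ or empty, and so have no cohomology above degree $d$ \cite{AF}. By Mayer--Vietoris, $H^i(O)=0$ for $i\ge d+l$. The claim follows from Alexander duality, $\widetilde H_j(C)\cong\widetilde H^{2d-2-j}(S_\varepsilon\setminus C)$.
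\end{proof}

\begin{lemma}\label{lem:sperner}
Let $\Delta_I$ be the simplex with finite vertex set $I$, and let $\Delta_B$ denote its face spanned by $B\subset I$. Let $\nu:C\to\Delta_I$ be continuous and put $C_B=\nu^{-1}(\Delta_B)$. If $\widetilde H_{|B|-2}(C_B)=0$ for all nonempty $B\subset I$, then the image of $\nu$ contains the interior of $\Delta_I$.
\end{lemma}
\begin{proof}
Order $I$. We choose singular chains $\eta_B$ in $C_B$ by induction on $|B|$. If $|B|=1$, take a point of $C_B$. If $B=\{i_0<\dots<i_l\}$ with $l\ge1$, then $\sum_j(-1)^j\eta_{B\setminus\{i_j\}}$ is a reduced cycle in $C_B$, and we let $\eta_B$ be an $l$-chain that it bounds.

The class of $\nu_*\eta_B$ in $H_l(\Delta_B,\partial\Delta_B)$ is nonzero, again by induction. Indeed, its boundary, taken modulo the facets other than $\Delta_{B\setminus\{i_0\}}$, is the class of $\nu_*\eta_{B\setminus\{i_0\}}$. If $\nu$ missed an interior point, radial projection from that point would deform $\nu_*\eta_I$ into $\partial\Delta_I$, and its class would be zero.
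\end{proof}

We now define the arrangement. Let $p\ge2$ and put
\[
\mu(p)=p+2-\lceil2\sqrt p\,\rceil,\qquad c=\big\lfloor\lceil2\sqrt p\,\rceil/2\big\rfloor,\qquad s=\lceil p/c\rceil-1 .
\]
We have $1\le c<p$, so we can write $p-c=c_1+\dots+c_s$ with $1\le c_i\le c$. Moreover $c\,(\lceil2\sqrt p\,\rceil-c)=\lfloor\lceil2\sqrt p\,\rceil^2/4\rfloor\ge p$, which gives $c+s+1\le\lceil2\sqrt p\,\rceil$. Hence
\begin{equation}\label{eq:mu}
1+\sum_{i=1}^s(c_i-1)=p-c-s+1\ge\mu(p).
\end{equation}
Write points of $\C^p$ as $(u_1,\dots,u_s,z)$ with $u_i\in\C^{c_i}$ and $z\in\C^c$, and regard each $\C^{c_i}$ as a coordinate subspace of $\C^c$. Let $J=2^sp$. For $\alpha\in\{1,\dots,J\}^s$, define
\[
L_\alpha=\{z=\alpha_1u_1+\dots+\alpha_su_s\},\qquad L_\alpha^\circ=L_\alpha\setminus\bigcup_{\beta\ne\alpha}L_\beta .
\]

\begin{proposition}\label{prop:arr}
Let the $K_\alpha\subset\C^m$ be pairwise distinct subspaces of the same dimension $e$. Let $Z_1,\dots,Z_k$ be $m\times e$ polynomial matrices on $\C^p$. Suppose that, for every $\alpha$ and every $\ab\in L_\alpha^\circ$, the columns of some $Z_t(\ab)$ form a basis of $K_\alpha$. Then $k\ge\mu(p)$.
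\end{proposition}
\begin{proof}
We may assume $k\le p$. We first select one subspace $L_\alpha$, and then count the formulas that degenerate on its coordinate subspaces.

\smallskip\noindent\emph{Step 1: choice of $\alpha$.}
For a nonempty $I\subset\{1,\dots,s\}$, the linear space $L_\alpha\cap\{u_i=0\text{ for }i\in I\}$ does not depend on the $\alpha_i$ with $i\in I$. Say that $\alpha$ is \emph{$(t,I)$-bad} if $Z_t$ gives a basis of $K_\alpha$ on a nonempty Zariski open subset of this space. Two such open subsets meet, and the $K_\alpha$ are distinct. So among the $J^{|I|}\ge J$ indices with prescribed entries outside $I$, at most one is $(t,I)$-bad. The proportion of indices that are bad for some $(t,I)$ is at most $k(2^s-1)/J<1$. Fix an $\alpha$ that is never bad.

Use $u=(u_1,\dots,u_s)$ as coordinates on $L_\alpha$, and put $W_I=\{u_i=0\text{ for }i\in I\}\subset L_\alpha$. Let $X_t\subset L_\alpha$ be the Zariski closed set where the columns of $Z_t$ lie in $K_\alpha$. Fix a linear map $\pi:\C^m\to\C^e$ that is bijective on $K_\alpha$, and put $q_t=\det(\pi Z_t)$. Then $Z_t(u)$ gives a basis of $K_\alpha$ exactly when $u\in X_t$ and $q_t(u)\ne0$. Define
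\[
T_I=\{t\mid q_t\text{ vanishes identically on }W_I\}.
\]
These sets increase with $I$. By the choice of $\alpha$,
\begin{equation}\label{eq:good}
W_I\not\subset X_t\qquad\text{whenever $I\ne\emptyset$ and $t\notin T_I$.}
\end{equation}

Call a family of vectors \emph{spread} if they are nonzero and the norms of any two differ by a factor greater than $sJ$. If $(u_1,\dots,u_s)$ is spread, then $u\in L_\alpha^\circ$. Indeed, let $\beta\ne\alpha$, and let $u_j$ be the longest vector with $\alpha_j\ne\beta_j$. In $\sum_i(\alpha_i-\beta_i)u_i$, the $j$th term has norm at least $\|u_j\|$, while the other terms together have smaller norm. So this sum is nonzero and $u\notin L_\beta$.

\smallskip\noindent\emph{Step 2: counting.}
Put $\gamma(I)=\sum_{i\in I}(c_i-1)$. We claim that $|T_I|>\gamma(I)$ for all nonempty $I$. For $I=\{1,\dots,s\}$, this proves the proposition by \eqref{eq:mu}. Suppose the claim fails, and let $I$ be a minimal counterexample. Thus
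\begin{equation}\label{eq:min}
|T_I|\le\gamma(I),\qquad |T_{I'}|\ge\gamma(I')\quad\text{for all }I'\subsetneq I,
\end{equation}
where the second inequality is trivial for $I'=\emptyset$.

The points $w\in W_I$ for which $(w_i)_{i\notin I}$ is spread form a nonempty Euclidean open subset of $W_I$. By \eqref{eq:good}, one of them lies outside $X_t$ for all $t\notin T_I$. Fix such a $w$; if $I=\{1,\dots,s\}$, it is $0$. For small $\varepsilon>0$, consider
\[
C=\Big\{v\in\prod_{i\in I}\C^{c_i}\ \Big|\ \|v\|=\varepsilon,\ \ q_t(w+v)=0\text{ for all }t\in T_I\Big\}
\]
and the map $\nu:C\to\Delta_I$ given by $\nu(v)=(\|v_i\|^2/\varepsilon^2)_{i\in I}$.

Let $B\subset I$ be nonempty. The set $C_B=\nu^{-1}(\Delta_B)$ is the part of $C$ in the subspace $\prod_{i\in B}\C^{c_i}$, which has dimension $\gamma(B)+|B|$. For $v$ in this subspace we have $w+v\in W_{I\setminus B}$, so the equations indexed by $T_{I\setminus B}$ hold identically. By \eqref{eq:min}, at most $\gamma(I)-\gamma(I\setminus B)=\gamma(B)$ equations remain. They all hold at $v=0$, because $w\in W_I$. Lemma~\ref{lem:link} now gives $\widetilde H_{|B|-2}(C_B)=0$.

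By Lemma~\ref{lem:sperner}, for each small $\varepsilon$ there is a $v\in C$ such that $(v_i)_{i\in I}$ is spread. If $\varepsilon$ is small enough, all $s$ blocks of $u=w+v$ are spread, so $u\in L_\alpha^\circ$, and moreover $u\notin X_t$ for $t\notin T_I$. For $t\in T_I$ we have $q_t(u)=0$. Thus no $Z_t(u)$ gives a basis of $K_\alpha$, a contradiction.
\end{proof}

For use below, fix finite sets $\Psi_\alpha$ of rational polynomials on $\C^p$ with $\V(\Psi_\alpha)=\bigcup_{\beta\ne\alpha}L_\beta$. At a point of $L_\alpha^\circ$, some element of $\Psi_\alpha$ is nonzero, and all elements of $\Psi_\beta$ vanish for $\beta\ne\alpha$.

\subsection{Loops with prescribed invariants}
The next lemma realizes given linear systems along a hypersurface, using a loop that only increments $x_1$. Put $\eb=(1,0,\dots,0)$.

\begin{lemma}\label{lem:realize}
Let $\Bbbk$ be $\Q$ or $\C$. Let $B_0,\dots,B_m$ be matrices over $\Bbbk[\xb]$, each with $m$ columns and at least one row, with $\ell$ rows in total and with $B_m=\mathrm{Id}_m$. Let $\varphi\in\Q[\xb]$ be such that
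\[
H=\{\ab\mid\varphi(\ab)=0,\ \ \varphi(\ab+i\eb)\ne0\text{ for all integers }0<|i|<\ell\}
\]
is nonempty. Then there are $h\in\Q[\xb]$, linearly independent $g_1,\dots,g_m\in\Bbbk[\xb]$ spanning a space $E$, and integers $j_0,\dots,j_m$ such that
\[
I_{\mL(\ab+j_r\eb,\,h,\,\xb+\eb),E}=\{\gb\cdot\bb\mid\bb\in\ker B_r(\ab)\}\qquad\text{for all $\ab\in H$ and all $r$.}
\]
\end{lemma}
\begin{proof}
List the rows as $R_0,\dots,R_{\ell-1}$, with $B_r$ occupying positions $j_r$ to $j_r'$. Put
\[
\varphi_j=\varphi(\xb-j\eb),\qquad
\gb=\sum_{j=0}^{\ell-1}R_j(\xb-j\eb)\prod_{0\le i<\ell,\ i\ne j}\varphi_i,\qquad
h=\prod_{r=0}^m\varphi_{j_r'} .
\]
For $\ab\in H$ and $0\le i,j<\ell$, we have $\varphi_i(\ab+j\eb)=0$ exactly when $i=j$. So $\gb(\ab+j\eb)$ is a nonzero multiple of $R_j(\ab)$, and the loop started at $\ab+j_r\eb$ visits exactly the points $\ab+j\eb$ with $j_r\le j\le j_r'$. Hence $\gb\cdot\bb$ is an invariant if and only if $B_r(\ab)\bb=0$. Taking $r=m$ shows that the $g_i$ are linearly independent.
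\end{proof}

Since $\mu(n-1)\ge n-2\sqrt n$, the following result implies Theorem~\ref{thm:main}$(b)$.

\begin{theorem}\label{thm:rational}
For all $n\ge3$ and $m\ge1$, there are a loop in $n$ variables and an $m$-dimensional space $E$, both with rational coefficients, such that $\kappa(\mL,E)\ge(m-1)\,\mu(n-1)+2$.
\end{theorem}
\begin{proof}
Take $\varphi=x_1$, so that $H=\{x_1=0\}\cong\C^p$ with $p=n-1$. For $0<r<m$, choose rational $r\times m$ matrices $D_{r,\alpha}$ of rank $r$ with pairwise distinct kernels. Form $B_r$ by stacking the matrices $\psi D_{r,\alpha}$ for all $\alpha$ and all $\psi\in\Psi_\alpha$. Then $\ker B_r=\ker D_{r,\alpha}$ on $L_\alpha^\circ$. Let $B_0=0$ and $B_m=\mathrm{Id}_m$, and apply Lemma~\ref{lem:realize}.

Consider any classification for this loop. For $0<r<m$, restrict its formulas with $m-r$ columns to the hyperplane $x_1=j_r$. By Proposition~\ref{prop:arr}, there are at least $\mu(p)$ of them. The dimensions $0$ and $m$ need one formula each.
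\end{proof}

\subsection{Invariants of bounded degree}
The space $E$ in Theorem~\ref{thm:rational} is built for the purpose. We now treat the usual choice $E=\C[\xb]_{\le\delta}$, of dimension $m=\binom{n+\delta}{\delta}$, by moving the construction into the loop body.

\begin{theorem}\label{thm:degree}
For all $n\ge4$ and $\delta\ge1$, there is a loop in $n$ variables with rational coefficients such that
\[
\kappa\big(\mL,\C[\xb]_{\le\delta}\big)\ge\left(\binom{n-2+\delta}{\delta}-1\right)\mu(n-2).
\]
\end{theorem}
\begin{proof}
Let $p=n-2$, and write the state as $(x,\lambda,y)\in\C^p\times\C\times\C$.

\smallskip\noindent\emph{The subspaces.}
For a finite set $\Sigma\subset\Q^p$, let $K(\Sigma)$ consist of the $f\in E$ that vanish on the planes $\{(t\sigma,t,y)\mid t,y\in\C\}$ for all $\sigma\in\Sigma$. Write $f=\sum_{i+j\le\delta}y^if_{ij}(x,\lambda)$, with $f_{ij}$ homogeneous of degree $j$. Then $f\in K(\Sigma)$ if and only if every $f_{ij}(x,1)$ vanishes on $\Sigma$. If $\Sigma$ consists of $\tau$ general points, the dimension of $K(\Sigma)$ is therefore
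\[
d_\tau=\sum_{j=0}^{\delta}(\delta-j+1)\max\Big\{0,\binom{p+j}{j}-\tau\Big\}.
\]
For $1\le\tau<\binom{p+\delta}{\delta}$, these numbers are positive and distinct. For each such $\tau$, choose general sets $\Sigma_{\tau,\alpha}$ of size $\tau$, one $\alpha$ at a time. A given nonzero polynomial does not vanish on the plane of a general $\sigma$, so we can make the spaces $K(\Sigma_{\tau,\alpha})$ pairwise distinct.

\smallskip\noindent\emph{The loop.}
Assign disjoint intervals of integers to the values of $\tau$. The interval of $\tau$ starts with an integer $y_\tau$, for which we put $\psi_{y_\tau}=0$ and $\sigma_{y_\tau}=0$. It continues with one \emph{run} of $(\delta+1)^2$ consecutive integers for each triple $(\alpha,\psi,\sigma)$ with $\psi\in\Psi_\alpha$ and $\sigma\in\Sigma_{\tau,\alpha}$. For $j$ in this run, put $\psi_j=j^{\delta+1}\psi$ and $\sigma_j=\sigma$. Define
\[
\theta_j(a)=\big(a+\psi_j(a)\sigma_j,\ \psi_j(a),\ j\big)\qquad(a\in\C^p).
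\]
Let $h\in\Q[y]$ have the last elements of the intervals as its roots. By Lagrange interpolation in $y$, there is a polynomial map $F$ over $\Q$ with $F(x,\lambda,j)=\theta_{j+1}(x-\lambda\sigma_j)$ for all other elements $j$ of the intervals. Then $F(\theta_j(a))=\theta_{j+1}(a)$. So the loop started at $(a,0,y_\tau)$ visits exactly the states $\theta_j(a)$ with $j$ in the interval of $\tau$.

\smallskip\noindent\emph{Its invariants.}
Let $f\in E$. For a run with data $\psi$ and $\sigma$, put
\[G(t,y)=f\big(a+t\psi(a)\sigma,\ t\psi(a),\ y\big).\]
The values of $f$ on the run are the numbers $G(j^{\delta+1},j)$. The polynomial $G(y^{\delta+1},y)$ has degree less than $(\delta+1)^2$, and distinct monomials of $G$ give distinct powers of $y$. Hence $f$ vanishes on the run if and only if $G=0$. If $\psi(a)\ne0$, this says that $f$ vanishes on the plane $\{(a+t\sigma,t,y)\}$. If $\psi(a)=0$, it says that $f$ vanishes on the line $\{(a,0,y)\}$. This line lies in each of those planes and contains the initial state.

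For $a\in L_\alpha^\circ$, it follows that $f$ is an invariant from $(a,0,y_\tau)$ if and only if
\[f(x+a,\lambda,y)\in K(\Sigma_{\tau,\alpha}).\]
Translation by $a$ acts on $E$ by an invertible matrix that is polynomial in $a$. Take the formulas with $d_\tau$ columns in any classification, restrict them to the states $(a,0,y_\tau)$, and multiply them by this matrix. Proposition~\ref{prop:arr} shows that there are at least $\mu(p)$ of them. Summing over $\tau$ gives the bound.
\end{proof}

For fixed $\delta$, both $\big(\binom{n-2+\delta}{\delta}-1\big)/m$ and $\mu(n-2)/n$ tend to $1$. Together with the upper bound, this proves Theorem~\ref{thm:main}$(c)$.

\section{The exact bound with complex coefficients}\label{sec:complex}
To remove the loss of $2\sqrt n$, we need a family of kernels on a hypersurface of $\C^n$ that requires $n$ formulas. We obtain one by replacing the curve of Example~\ref{ex:elliptic} with a product of elliptic curves. We use Chow groups and the first Chern class as in \cite[Chapters~1 and~2]{Ful}.

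\subsection{An obstruction from zero-cycles}

\begin{lemma}\label{lem:chern}
Let $U\subset\C^n$ be irreducible and locally closed. Let $B$ be a polynomial matrix of constant rank on $U$, with kernel bundle $\mathcal K$. If there are $k$ polynomial matrices such that at each $\ab\in U$ one of them gives a basis of $\ker B(\ab)$, then $c_1(\det\mathcal K)^k\cap[U]=0$ in $\CH_*(U)$.
\end{lemma}
\begin{proof}
Let $G_t\subset U$ be the set where the $t$th matrix $Z_t$ gives a basis. We show by induction on $j$ that $c_1(\det\mathcal K)^j\cap[V]=0$ for every irreducible closed $V\subset U$ that is covered by $j$ of these sets. For $j=0$ there is no such $V$.

For $j\ge1$, one of the $j$ sets, say $G_t$, meets $V$ in a dense subset. Then $BZ_t=0$ on $V$. The exterior product of the columns of $Z_t$ is thus a section of $\det\mathcal K$ over $V$, nonzero exactly on $V\cap G_t$. Its divisor represents $c_1(\det\mathcal K)\cap[V]$. Each component of this divisor misses $G_t$, so it is covered by the other $j-1$ sets, and the induction hypothesis applies.
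\end{proof}

We use the following theorem of Mumford, Roitman and Bloch--Srinivas; see \cite{BS} or \cite[Chapter~10]{Voi}.

\begin{theorem}\label{thm:mumford}
Let $X$ be a smooth connected complex projective variety of dimension $d\ge1$ with a nonzero holomorphic $d$-form. Then $\CH_0(X')\to\CH_0(X)$ is not surjective for any proper Zariski closed subset $X'\subset X$.
\end{theorem}

If $X$ is defined over $\Q$, we call a complex point \emph{$\Q$-generic} if it lies on no proper closed subset defined over $\Q$. The next lemma is a standard consequence of the theorem.

\begin{lemma}\label{lem:generic}
Let $X$ be as in Theorem~\ref{thm:mumford} and defined over $\Q$. Let $U\subset X$ be a nonempty affine open subset defined over $\Q$. Then the class of a $\Q$-generic point $\xi$ has infinite order in the Chow group $\CH_0(U)$ of the complex variety $U$.
\end{lemma}
\begin{proof}
Suppose that $l[\xi]=0$ with $l\ge1$. The field automorphisms of $\C$ act on $\CH_0(U)$ and permute the $\Q$-generic points transitively, so $l$ annihilates the classes of all these points.

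These classes generate $\CH_0(U)$. Indeed, join a given point to $\xi$ by an irreducible curve in $X$, and pass to its normalization. Only countably many points of this curve fail to be $\Q$-generic. Every point is linearly equivalent to a difference of two very ample divisors, and these can be chosen to avoid a countable set.

Thus $l\cdot\CH_0(U)=0$. Since $X\setminus U$ is nonempty, $\CH_0(U)$ is a quotient of the degree-zero part of $\CH_0(X)$. That group is divisible, being generated by images of Jacobians. So $\CH_0(U)=0$, which contradicts Theorem~\ref{thm:mumford} for $X'=X\setminus U$.
\end{proof}

The freedom to shrink $U$ over $\Q$ is what lets us place it on a hypersurface and apply Lemma~\ref{lem:realize}.

\subsection{Loops attaining the upper bound}

\begin{theorem}\label{thm:exact}
Let $n,m\ge1$ with $m\ge2n-3$. There are $h\in\Q[\xb]$ and an $m$-dimensional space $E\subset\C[\xb]$ such that the loop
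\[\textbf{\textup{while }}h(\xb)\ne0\ \textbf{\textup{ do }}\ x_1\gets x_1+1\]
satisfies $\kappa(\mL,E)=(m-1)n+2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, only the lower bound is needed. If $n=1$ or $m=1$, it equals $m+1$, and follows from Lemma~\ref{lem:realize} with $\varphi=x_1$ and constant matrices $B_r$ of rank $r$. So assume $n,m\ge2$. Then $m\ge n$.

Let $d=n-1$, and let $X$ be the $d$th power of an elliptic curve over $\Q$. It has a nonzero holomorphic $d$-form. By the primitive element theorem, $X$ is birational over $\Q$ to a hypersurface $\V(\varphi)\subset\C^n$, where $\varphi\in\Q[\xb]$ is irreducible over $\C$ and involves $x_1$. For $i\ne0$, the translate $\varphi(\xb+i\eb)$ is not a multiple of $\varphi$. So the set $H$ of Lemma~\ref{lem:realize}, with $\ell=m(m+1)$, is dense and open in $\V(\varphi)$. Choose $\chi\in\Q[\xb]$ such that $U=\V(\varphi)\cap\{\chi\ne0\}$ is nonempty, lies in $H$, and is isomorphic over $\Q$ to an open subset of $X$. We identify $U$ with that subset.

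Let $\xi=(\xi_1,\dots,\xi_d)$ be a $\Q$-generic point of $X$. Let $\Theta_i$ be the divisor on which the $i$th coordinate is $\xi_i$, and let $\mathcal M$ be the restriction of $\mathcal O(\Theta_1+\dots+\Theta_d)$ to $U$. Each $\Theta_i$ is pulled back from a curve, so $\Theta_i^2=0$. By Lemma~\ref{lem:generic},
\begin{equation}\label{eq:top}
c_1(\mathcal M)^d\cap[U]=d!\,[\xi]\ne0 .
\end{equation}

As $U$ is affine of dimension $d$, the bundle $\mathcal M$ is generated by $d+1=n$ sections: choose them successively so that the dimension of their common zero set drops each time. The resulting surjection $\mathcal O_U^n\to\mathcal M$ splits. We obtain an idempotent $n\times n$ matrix $\Pi$ of regular functions on $U$, of rank one, whose image is isomorphic to $\mathcal M$. Hence
\[
\det\ker\Pi\cong\mathcal M^{-1},\qquad\ker(\mathrm{Id}_n-\Pi)\cong\mathcal M .
\]
Extend $\Pi$ to a block diagonal $m\times m$ matrix by adding diagonal entries equal to $0$ or $1$. This gives matrices of each rank from $1$ to $m-n+1$. Extending $\mathrm{Id}_n-\Pi$ in the same way gives each rank from $n-1$ to $m-1$. Since $m\ge2n-3$, every rank $0<r<m$ occurs. After multiplying by a power of $\chi$, we have polynomial matrices $B_r$ of constant rank $r$ on $U$ whose kernel bundles have determinant $\mathcal M^{\pm1}$.

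Apply Lemma~\ref{lem:realize} with these matrices, the $m\times m$ zero matrix $B_0$, and $B_m=\mathrm{Id}_m$. Consider any classification for the resulting loop, and let $0<r<m$. By Lemma~\ref{lem:chern} and \eqref{eq:top}, the initial values in $U+j_r\eb$ require at least $d+1=n$ formulas with $m-r$ columns. The dimensions $0$ and $m$ need one formula each, for a total of $(m-1)n+2$.
\end{proof}

This proves Theorem~\ref{thm:main}$(d)$.

\section{Conclusion}
The number of cases in a classification of loop invariants is controlled by the number of variables and the dimension of $E$ alone. In summary:
\begin{itemize}
\item the bound $\binom{m+N}{N}$ of \cite{BMP} can be replaced by $(m-1)n+2$;
\item for rational inputs, no method can improve this in the worst case by more than $2(m-1)\sqrt n$;
\item for invariants of any fixed positive degree, the leading term $mn$ is attained as $n\to\infty$;
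\item for complex spaces $E$ with $m\ge2n-3$, not a single case can be saved.
\end{itemize}

These results concern the number of cases, and do not bound the cost of computing the matrix $A$. We have not determined the exact worst case for rational inputs, nor for complex inputs with $2\le m<2n-3$. The proof of Theorem~\ref{thm:exact} depends on the transcendental point $\xi$, so it would be interesting to know whether the worst cases over $\Q$ and over $\C$ actually differ.

\end{document}
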